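\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\eps}{\varepsilon}
\newcommand{\X}{\mathcal X}
\newcommand{\sK}{\mathsf K}
\newcommand{\sL}{\mathsf L}
\newcommand{\sM}{\mathsf M}
\newcommand{\sR}{\mathsf R}
\newcommand{\tv}{\mathsf{TV}}

\title{Locally Private Sampling with Public Data:\\ A Short Proof of Minimax Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A locally private sampler releases one sample that resembles a user's distribution $p$ while revealing little about $p$. Zamanlooy, Diaz, and Asoodeh determined the smallest worst-case $f$-divergence achievable by a private Markov kernel that fixes a public distribution $q$. Their proof builds an optimal kernel recursively and analyzes it by two inductions. We observe that a mixture of $p$ and $q$, of the kind already used in private sampling, is also optimal. This gives a self-contained proof of their formula, for every $f$-divergence and every prior on a finite alphabet, from three one-line inequalities. It uses no recursion, no induction, and no reduction to extreme points. Comparing their recursive kernel with the mixture then gives a short proof of its optimality as well.
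\end{abstract}

\section{Introduction}

Under local differential privacy (LDP), users randomize their data before anyone else sees it \citep{kasiviswanathan}. When a user holds an entire dataset, one may regard it as a distribution $p$ and ask for a private sample whose law is close to $p$. This problem was posed by \citet{husain}, and its minimax version was solved by \citet{park}.

\citet{zda} added a public prior $q$. They consider samplers that pass $p$ through an $\eps$-LDP Markov kernel $\sK$ with $q\sK=q$, so that a user who holds only public data suffers no distortion. Their Theorem~1 gives the exact minimax risk for every $f$-divergence. Their Theorem~2 says that a recursively defined kernel attains it.

Their proof of the formula passes through that kernel. It reduces the worst case to point masses, proves a monotonicity lemma, bounds the diagonal of a feasible kernel, and solves the binary case. It then runs one induction to show that the recursive kernel is private, and another to show that its diagonal is sorted. Of these steps, we keep only the diagonal bound. The reason so little is needed is that the risk is governed by the least likely symbol of $q$. The recursion recalibrates the kernel for each remaining symbol, but the calibration for the least likely symbol already works for all of them.

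\paragraph{Main Contributions}
\begin{itemize}
\item We prove the minimax formula in full generality by showing that a closed-form mixture of $p$ and $q$ is optimal for all $f$-divergences (Theorem~\ref{thm:utility}). One application of convexity gives both the upper and the lower bound.
\item We also reprove the optimality of the recursive kernel (Theorem~\ref{thm:mechanism}). Its off-diagonal entries are at most those of the mixture, and this comparison serves for both privacy and utility. Theorem~\ref{thm:utility} does not depend on this part.
\end{itemize}

\subsection{Related Work}

The minimax formula and the recursive kernel are due to \citet{zda}, and we know of no earlier proof of their results other than their own. Our Proposition~\ref{prop:converse} is the computation in their Lemma~3, repeated here in full.

The closest source for our method is \citet[Appendix~C.2.1]{park}. For inputs whose density with respect to a reference distribution $\mu$ lies in $[c_1,c_2]$, they mix the input with $\mu$. They bound the resulting divergence by the chord inequality for bounded likelihood ratios \citep{rukhin}, which is also the convexity step used below. Our kernel is their mixture with $\mu=q$, $c_1=0$, and $c_2=1/\min_j q_j$, so the upper bound could also be extracted from their analysis. Their converse requires a decomposability condition on $\mu$, and does not give the present lower bound for nonuniform $q$. The same mixtures appear in \citet{ghoukasian}, where the public distribution defines a neighborhood of inputs, and in the work of \citet{asoodeh} on releasing several samples. The latter also bounds the risk through a pointwise inequality like \eqref{eq:domination}.

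Keeping a value or replacing it by an independent draw is a classical form of randomized response \citep{warner}. Kernels that fix a given distribution are known in disclosure control as invariant post-randomizations; see \citet{nayak}. Comparing reversible kernels by their off-diagonal entries goes back to \citet{peskun}.

Thus neither the mixture nor the chord inequality is new. What we add is the observation that the mixture solves the prior-preserving problem exactly, the direct comparison with every competing kernel in Proposition~\ref{prop:compare}, and the short analysis of the recursive kernel.

\subsection{Notation}

Let $\X=\{1,\dots,n\}$, let $\Delta(\X)$ be the set of distributions on $\X$, and let $\delta_i$ be the point mass at $i$. A Markov kernel is a row-stochastic $n\times n$ matrix $\sK$, acting by $(p\sK)_j=\sum_i p_i\sK_{ij}$. We fix $\eps\ge0$ and $q\in\Delta(\X)$, and label the symbols so that $q_{\min}=q_1\le\dots\le q_n$. We write
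\[
\theta\coloneqq e^\eps-1,\qquad
d\coloneqq 1+\theta q_1=e^\eps q_1+1-q_1,\qquad
r\coloneqq \frac{e^\eps q_1}{d}.
\]

\section{Preliminaries}

\subsection{$f$-divergences}

For a convex $f:(0,\infty)\to(-\infty,\infty]$ with $f(1)=0$, and for $p,s\in\Delta(\X)$, set
\[
D_f(p\|s)\coloneqq\sum_j s_j f(p_j/s_j).
\]
We use the standard conventions $f(0)=f(0+)$, $0f(a/0)=af'(\infty)$, and $0\cdot\infty=0$, where $f'(\infty)\coloneqq\lim_{t\to\infty}f(t)/t$. Both $f(0)$ and $f'(\infty)$ lie in $(-\infty,\infty]$. For a point mass, the definition reads
\begin{equation}\label{eq:dirac}
D_f(\delta_1\|\delta_1\sK)=(1-k)f(0)+kf(1/k),\qquad\text{where } k=\sK_{11}.
\end{equation}

\subsection{Locally Private Samplers}

The sampler associated with a kernel $\sK$ receives $p$ and releases one draw from $p\sK$.

\begin{definition}
A Markov kernel $\sK$ is \emph{$\eps$-LDP} if $\sK_{ij}\le e^\eps\sK_{i'j}$ for all $i,i',j$. It is \emph{feasible} if it is $\eps$-LDP and $q\sK=q$.
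\end{definition}

Since $(p\sK)_j$ is a weighted average of column $j$, the privacy condition is equivalent to $(p\sK)_j\le e^\eps(p'\sK)_j$ for all $p,p'\in\Delta(\X)$ and all $j$.

\section{Main Results: Minimax Optimal Mechanisms}

The quantity to be determined is
\[
\Gamma_f(q,\eps)\coloneqq\inf_{\sK\text{ feasible}}\ \sup_{p\in\Delta(\X)}D_f(p\|p\sK).
\]
Our candidate is the kernel $\sM$ that samples from $q$ with probability $1/d$, and from $p$ otherwise:
\begin{equation}\label{eq:mixture}
p\sM=\frac{q+\theta q_1\,p}{d},
\qquad\text{that is,}\qquad
\sM_{ij}=\frac{q_j+\theta q_1\mathbf 1\{i=j\}}{d}.
\end{equation}

\subsection{Optimal Utility}

The formula below is Theorem~1 of \citet{zda}.

\begin{theorem}[Optimal Utility]\label{thm:utility}
For every $q\in\Delta(\X)$, every $\eps\ge0$, and every $f$-divergence,
\[
\Gamma_f(q,\eps)=(1-r)f(0)+rf(1/r),
\qquad r=\frac{e^\eps q_{\min}}{e^\eps q_{\min}+1-q_{\min}}.
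\]
The infimum is attained by $\sM$, which does not depend on $f$.
\end{theorem}

The special cases treated in that paper follow by substitution.

\begin{corollary}
For total variation, $f(t)=\frac12|t-1|$, the risk is $\Gamma_{\tv}(q,\eps)=(1-q_{\min})/d$. For uniform $q$, the kernel $\sM$ is $n$-ary randomized response, which is therefore optimal for every $f$. For $n=2$, an optimal kernel is
\begin{equation}\label{eq:binary}
\sM=\frac1d\begin{bmatrix}e^\eps q_1&q_2\\ q_1&q_2+\theta q_1\end{bmatrix}.
\end{equation}
\end{corollary}

\subsection{Optimal Mechanisms}

Algorithm~1 of \citet{zda} produces the following matrix $\sR_q$. For $n=1$, put $\sR_q=[1]$. For $n\ge2$, put $\bar q=(q_2,\dots,q_n)/(1-q_1)$, $m=1-q_1/d$, and
\begin{equation}\label{eq:recursion}
\sR_q=\left[\begin{array}{c|ccc}
e^\eps q_1/d&q_2/d&\cdots&q_n/d\\ \hline
q_1/d&&&\\
\vdots&&m\,\sR_{\bar q}&\\
q_1/d&&&
\end{array}\right].
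\end{equation}
Their recursion stops at $n=2$ and returns \eqref{eq:binary}, which is also what \eqref{eq:recursion} gives. The next statement is their Theorem~2.

\begin{theorem}[Optimality of the Recursive Mechanism]\label{thm:mechanism}
The matrix $\sR_q$ is a feasible kernel, and $\sup_p D_f(p\|p\sR_q)=\Gamma_f(q,\eps)$ for every $f$-divergence.
\end{theorem}

\begin{example}
For $q=(\frac16,\frac13,\frac12)$ and $e^\eps=4$, we have $r=\frac49$ and
\[
\sM=\frac1{99}\begin{bmatrix}44&22&33\\11&55&33\\11&22&66\end{bmatrix},
\qquad
\sR_q=\frac1{99}\begin{bmatrix}44&22&33\\11&64&24\\11&16&72\end{bmatrix}.
\]
The recursive kernel retains symbols $2$ and $3$ more often. The two kernels agree on the worst input $\delta_1$, so they have the same worst-case risk.
\end{example}

\section{Overview of Proofs}

Theorem~\ref{thm:utility} takes three steps, each short enough to give in full. First, no feasible kernel retains the least likely symbol with probability above $r$.

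\begin{proposition}\label{prop:converse}
Every feasible kernel $\sK$ satisfies $\sK_{11}\le r$.
\end{proposition}

\begin{proof}
By invariance and then privacy,
\[
q_1=\sum_i q_i\sK_{i1}\ge\bigl(q_1+e^{-\eps}(1-q_1)\bigr)\sK_{11}=e^{-\eps}d\,\sK_{11}.\qedhere
\]
\end{proof}

Second, the mixture retains every symbol with probability at least $r$.

\begin{proposition}\label{prop:feasible}
The kernel $\sM$ is feasible, and $\sM_{jj}\ge r$ for all $j$.
\end{proposition}

\begin{proof}
Setting $p=q$ in \eqref{eq:mixture} gives $q\sM=q$. Column $j$ of $d\,\sM$ has entries $q_j$ off the diagonal and $q_j+\theta q_1$ on it. Since $q_1\le q_j$,
\[
e^\eps q_1\le q_j+\theta q_1\le e^\eps q_j.
\]
The left inequality says that $\sM_{jj}\ge r$, and the right one gives privacy.
\end{proof}

Third, any such kernel does at least as well on \emph{every} input as any competitor does on $\delta_1$.

\begin{proposition}\label{prop:compare}
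Let $\sL$ be a feasible kernel with $\sL_{jj}\ge r$ for all $j$. Then
\[
\Gamma_f(q,\eps)=\sup_p D_f(p\|p\sL)=(1-r)f(0)+rf(1/r).
\]
\end{proposition}

\begin{proof}
Take any feasible $\sK$ and any $p\in\Delta(\X)$, and put $k=\sK_{11}$ and $s=p\sL$. By Proposition~\ref{prop:converse},
\begin{equation}\label{eq:domination}
s_j\ge \sL_{jj}\,p_j\ge rp_j\ge kp_j.
\end{equation}
So $p_j/s_j$ is a convex combination of $0$ and $1/k$, with weight $kp_j/s_j$ on the latter. By convexity,
\begin{equation}\label{eq:chord}
s_jf(p_j/s_j)\le(s_j-kp_j)f(0)+p_j\cdot kf(1/k).
\end{equation}
(This remains true if $s_j=0$ or $k=0$; see Appendix~\ref{app:zero}.) Summed over $j$, the right side becomes \eqref{eq:dirac}. Hence
\[
\sup_p D_f(p\|p\sL)\le D_f(\delta_1\|\delta_1\sK)\le\sup_p D_f(p\|p\sK),
\]
and $\sL$ is optimal. For $\sK=\sL$ the three terms are equal. Since $\sL_{11}=r$ by Proposition~\ref{prop:converse}, their common value is \eqref{eq:dirac} with $k=r$.
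\end{proof}

Taking $\sL=\sM$ proves Theorem~\ref{thm:utility}. For Theorem~\ref{thm:mechanism} we take $\sL=\sR_q$, whose required properties are verified in Appendix~\ref{app:recursive} by comparison with $\sM$.

\begin{thebibliography}{10}

\bibitem[Asoodeh(2026)]{asoodeh}
S.~Asoodeh. The role of dependence in locally private multi-sampling. arXiv:2612.00407, 2026.

\bibitem[Ghoukasian et~al.(2025)]{ghoukasian}
H.~Ghoukasian, B.~Lee, and S.~Asoodeh. Locally optimal private sampling: Beyond the global minimax. In \emph{NeurIPS}, 2025. arXiv:2510.09485.

\bibitem[Husain et~al.(2020)]{husain}
H.~Husain, B.~Balle, Z.~Cranko, and R.~Nock. Local differential privacy for sampling. In \emph{AISTATS}, 2020.

\bibitem[Kasiviswanathan et~al.(2011)]{kasiviswanathan}
S.~P. Kasiviswanathan, H.~K. Lee, K.~Nissim, S.~Raskhodnikova, and A.~Smith. What can we learn privately? \emph{SIAM Journal on Computing}, 40(3):793--826, 2011.

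\bibitem[Nayak and Adeshiyan(2014)]{nayak}
T.~K. Nayak and S.~A. Adeshiyan. On invariant post randomization for statistical disclosure control. Research Report CDAR2014-01, U.S. Census Bureau, 2014.

\bibitem[Park et~al.(2024)]{park}
H.-Y. Park, S.~Asoodeh, and S.-H. Lee. Exactly minimax-optimal locally differentially private sampling. In \emph{NeurIPS}, 2024. arXiv:2410.22699.

\bibitem[Peskun(1973)]{peskun}
P.~H. Peskun. Optimum Monte-Carlo sampling using Markov chains. \emph{Biometrika}, 60(3):607--612, 1973.

\bibitem[Rukhin(1997)]{rukhin}
A.~L. Rukhin. Information-type divergence when the likelihood ratios are bounded. \emph{Applicationes Mathematicae}, 24(4):415--423, 1997.

\bibitem[Warner(1965)]{warner}
S.~L. Warner. Randomized response: A survey technique for eliminating evasive answer bias. \emph{Journal of the American Statistical Association}, 60(309):63--69, 1965.

\bibitem[Zamanlooy et~al.(2025)]{zda}
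B.~Zamanlooy, M.~Diaz, and S.~Asoodeh. Locally private sampling with public data. In \emph{AISTATS}, PMLR 258:622--630, 2025. arXiv:2411.08791.

\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Zero Denominators in \eqref{eq:chord}}\label{app:zero}

If $s_j=0$, then $kp_j=0$ by \eqref{eq:domination}, and both sides of \eqref{eq:chord} equal $p_jf'(\infty)$. If $s_j>0$ and $k=0$, then \eqref{eq:chord} holds with any $k'\in(0,s_j)$ in place of $k$, because $k'p_j<s_j$. Letting $k'\downarrow0$ gives the claim. In particular, both theorems cover priors with $q_{\min}=0$.

\subsection{Proof of Theorem~\ref{thm:mechanism}}\label{app:recursive}

\begin{proof}
Write $\sR=\sR_q$, and let $A$ be $\sR$ with its diagonal divided by $e^\eps$. We show by induction on $n$ that $\sR$ is row-stochastic and that, for all $i,j$,
\begin{equation}\label{eq:induction}
q_iA_{ij}=q_jA_{ji},\qquad A_{jj}\le A_{ij}\le q_j/d.
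\end{equation}

\textbf{Base case.} For $n=1$, we have $\sR=[1]$ and $A_{11}=e^{-\eps}=q_1/d$.

\textbf{Induction step.} Use bars for the objects attached to $\bar q$, indexed by $2,\dots,n$, so that $\bar d=1+\theta q_2/(1-q_1)$. The entries of \eqref{eq:recursion} are nonnegative. The first row sums to $d/d=1$, and each other row sums to $q_1/d+m=1$. Moreover,
\[
A_{i1}=q_1/d,\quad A_{1j}=q_j/d\quad(i,j\ge1),
\qquad
A_{ij}=m\bar A_{ij}\quad(i,j\ge2).
\]
The identity in \eqref{eq:induction} is immediate if $i=1$ or $j=1$. Otherwise it is inherited from $\bar A$, since $\bar q$ is proportional to $(q_2,\dots,q_n)$. The inequalities in \eqref{eq:induction} are equalities in the first column. In the other columns they follow from $q_1\le q_2$, because for $i,j\ge2$,
\[
A_{jj}\le A_{ij}\le\frac{m\bar q_j}{\bar d}
=\frac{1-q_1+\theta q_1}{1-q_1+\theta q_2}\cdot\frac{q_j}{d}
\le\frac{q_j}{d}=A_{1j}.
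\]
This completes the induction.

\textbf{Comparison with the mixture.} The identity in \eqref{eq:induction} gives $\sum_i q_i\sR_{ij}=q_j\sum_i\sR_{ji}=q_j$, so $q\sR=q$. For $i\ne j$ we have $\sR_{ij}\le q_j/d=\sM_{ij}$. The rows of both matrices sum to one, so the comparison reverses on the diagonal:
\[
\sR_{jj}\ge\sM_{jj}\ge\max\{r,\ q_j/d\}.
\]
Together with \eqref{eq:induction}, this places every entry of column $j$ of $\sR$ in $[e^{-\eps}\sR_{jj},\,\sR_{jj}]$. Hence $\sR$ is feasible and its diagonal entries are at least $r$. Proposition~\ref{prop:compare} finishes the proof.
\end{proof}

\end{document}
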